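# Almost Tight Node-Averaged Energy Bounds for Approximating the Diameter of Unweighted Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sleeping model, a node spends energy only in the rounds in which it is awake. Dufoulon, Pandurangan and Robinson proved that computing the exact diameter in the sleeping CONGEST model takes $\Omega(n/\log n)$ energy, even on average over the nodes. The corresponding round lower bound is known to survive approximation. We study how far the energy bound extends, for randomized algorithms on undirected unweighted graphs.

The worst-case bound survives approximation, but the node-averaged bound can collapse. We give a $(1+\epsilon)$-approximation with expected node-averaged energy $\frac mn(\log n/\epsilon)^{O(\log\log n)}$ on graphs with $n$ nodes and $m$ edges. For sparse graphs and fixed $\epsilon\le 1/8$, this is quasi-polylogarithmic, although every algorithm has worst-case energy $\tilde\Omega(n)$.

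We then allow an additive error $\beta$ and find an infinite hierarchy of tight exponents. For every fixed $k\ge1$ and sufficiently small fixed $\epsilon$, the node-averaged energy complexity is $\min\{m/n,\,n^{1/(k+1)}\}\cdot n^{\pm o(1)}$ whenever $2(10/\epsilon)^{k-1}\le\beta<(12(k+1)\epsilon)^{-k}$. The lower bounds hold for any number of rounds.

## 1 Introduction

The sleeping model [6] describes networks whose nodes can switch themselves off to save energy. An algorithm is measured either by the largest number of awake rounds of a node (*worst-case energy*) or by the average over all nodes (*node-averaged energy*). For spanning trees and single-source shortest paths, both measures are polylogarithmic [4, 15].

Dufoulon, Pandurangan and Robinson [9] recently showed that several classical problems allow no such savings. In particular, the exact diameter requires $\Omega(n/\log n)$ energy under both measures, matching the round lower bound of [14].

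For rounds, this hardness is robust. Near-linear time is needed even for a $(3/2-\epsilon)$-approximation, even on sparse graphs, and even with a constant additive error [3]. It is natural to ask whether the node-averaged bound of [9] can be strengthened in the same way. We show that it cannot, and we determine what replaces it.

### 1.1 Our Contributions

Let $D$ be the diameter. An *$(\epsilon,\beta)$-estimate* is a number $\tilde D$ with $D\le\tilde D\le(1+\epsilon)D+\beta$. Throughout, $\Gamma$ denotes a factor $(\log n/\epsilon)^{O(\log\log n)}$. For fixed $\epsilon$, this is $2^{O((\log\log n)^2)}$.

Our main algorithmic result says that the average cost of approximation is governed by the average degree.

> **Theorem 1 (informal; see Section 3.1).** An $(\epsilon,0)$-estimate can be computed with high probability using expected node-averaged energy $\Gamma\cdot m/n$.

Standard tools give two weaker bounds for fixed $\epsilon$. Collecting the graph at a leader costs $\tilde O(mD/n)$ per node. Running a low-energy BFS from every point of a net costs $\tilde O(n/D)$. On sparse graphs, the better of the two is $\tilde O(\sqrt n)$. The difficulty is that moving information costs energy at every hop, so the network must compress its metric while moving it.

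For small fixed $\epsilon$, Theorem 1 is optimal up to the factor $\Gamma$. On dense graphs, an additive error brings further savings, and these come in discrete steps.

> **Corollary 8 (informal; see Section 4).** Fix $k\ge1$ and a sufficiently small $\epsilon$. If $\beta$ lies between a large constant times $\epsilon^{-(k-1)}$ and a small constant times $\epsilon^{-k}$, the node-averaged energy complexity is $\min\{m/n,\,n^{1/(k+1)}\}\cdot n^{\pm o(1)}$.

This lower bound does not come from incompressibility. For errors of this order, all distances can be stored in $\tilde O(n^{1+1/(2^{k+1}-1)})$ bits [20], which is polynomially less than the total energy needed to estimate just the largest one.

| Guarantee | Node-averaged energy | Worst-case energy | Result |
|---|---|---|---|
| Exact, $m=n$ | $\tilde\Theta(n)$ | $\tilde\Theta(n)$ | Cor. 10 |
| $\beta=0$ | $\tilde\Omega(m/n)$, at most $\Gamma m/n$ | $\tilde\Theta(n)$ | Thm. 1, Cor. 8, 10 |
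| $2(10/\epsilon)^{k-1}\le\beta<(12(k+1)\epsilon)^{-k}$ | $\min\{m/n,n^{1/(k+1)}\}\,n^{\pm o(1)}$ | $\tilde\Theta(n)$ | Cor. 8, 10 |
| $2\le\beta\le2^{c\sqrt{\log n}}$, all graphs | $n^{\Theta(1/\log\beta)}$ | $\tilde\Omega(n/\beta)$ | Cor. 9, 10 |
| $\beta=n^{\Omega(1)}$, all graphs | at most $\Gamma$ | $\tilde\Omega(n/\beta)$ | Cor. 9, 10 |

*Table 1: Bounds for a sufficiently small constant $\epsilon$, which may depend on $k$. Rows 2 and 3 assume $m\ge2n$. The linear upper bounds follow from [16].*

## 2 Preliminaries

### 2.1 Distributed Computing Model

The network is a connected, undirected, unweighted graph $G=(V,E)$. Nodes have distinct $O(\log n)$-bit IDs, private randomness, and a polynomial upper bound on $n$. In each synchronous round, an edge carries $O(\log n)$ bits in each direction. Every node must output the estimate.

We write $\mathrm{dist}$ for distance, $\mathrm{Ball}(x,r)$ for the set of nodes within distance $r$ of $x$, and $[r]=\{1,\dots,r\}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

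### 2.2 Sleeping Model

All nodes start awake. An awake node knows the round number and chooses the next round in which it will be awake. A message is delivered only if both endpoints are awake. If node $v$ is awake in $A_v$ rounds, the worst-case energy is $\max_vA_v$, the total energy is $\sum_vA_v$, and the node-averaged energy is $\frac1n\mathbf E[\sum_vA_v]$.

Our algorithms succeed with high probability (w.h.p.) and take polynomially many rounds. Our lower bounds assume only success probability $2/3$.

### 2.3 Basic Facts

Let $R(f)$ be the public-coin communication complexity of $f$ with error $1/3$. In $\mathrm{TRIBES}_{q,M}$, Alice holds $X_1,\dots,X_q\subseteq[M]$ and Bob holds $Y_1,\dots,Y_q\subseteq[M]$. They must decide whether $X_u\cap Y_u\neq\emptyset$ for every $u$. The case $q=1$ is set disjointness.

**Fact 2.1** ([18]; see also [17])**.** For $q\ge1$ and $M\ge2$, we have $R(\mathrm{TRIBES}_{q,M})=\Omega(qM)$.

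**Fact 2.2** ([4]; [15, Theorem 1.1 and Section 3])**.** With polylogarithmic worst-case energy and polynomial time, one can elect a leader, and one can compute each node's distance to a given source set under polynomially bounded positive integer edge weights.

We use this fact to *grow a forest* from sources $s$ with integer offsets $o_s\in[0,n]$. Each node $v$ joins the source minimizing $o_s+\mathrm{dist}(s,v)$, with ties broken by smaller ID. It learns its depth and a parent on a shortest path to that source.

To implement this, simulate a pendant source at distance $o_s+1$ from each $s$ and compute the distance labels. A node with label $i$ then listens in round $i$ and announces its source and depth in round $i+1$. It takes the smallest ID it heard, including its own if it is a source with offset $i-1$.

In particular, we may assume a BFS tree whose depth $D_0$ satisfies $D_0\le D\le2D_0$. Using this tree, all nodes learn $n$ and $D_0$, and they can detect an empty source set.

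**Fact 2.3 (Gathering).** In such a forest of depth at most $h$, any $I\le\mathrm{poly}(n)$ items of $O(\log n)$ bits can be moved to their roots with total energy $O(n+(h+1)I)$.

*Proof.* Number the items of each tree so that every subtree holds an interval. This takes one upward and one downward pass, scheduled by depth. Item $i$ then moves from depth $j$ to depth $j-1$ in round $in-j$. A node wakes at most twice per item in its subtree. ∎

A *$(1+\eta,B)$-spanner* is a spanning subgraph that stretches every distance $x$ to at most $(1+\eta)x+B$.

**Fact 2.4** (Elkin and Peleg [11], with sparsity parameter $\lceil\log_2 n\rceil$)**.** For $0<\eta<1$, there is $B=(\eta^{-1}\log\log n)^{O(\log\log n)}$ such that every unweighted graph with $n'\le n$ vertices has a $(1+\eta,B)$-spanner with at most $Bn'$ edges.

### 2.4 Additional Related Work

Holzer and Wattenhofer [16] compute the diameter in $O(n)$ rounds and, for fixed $\epsilon$, a $(1+\epsilon)$-approximation in $O(n/D+D)$ rounds. With the edges split between two parties, additive error 2 needs only $\tilde O(n^{3/2})$ bits [21]. The communication cost of constructing spanners is studied in [12], and CONGEST constructions of near-additive spanners in [10]. We know of no earlier study of the node-averaged energy of near-additive diameter approximation.

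Our upper bounds use the spanners of [11, 20] and the random shifts of [19]. Building each distance scale from the previous one is familiar from hopset constructions [7].

Our lower-bound graphs adapt the obstacle product of Abboud and Bodwin [1] and its recursive form [2]. They use direction sets of the kinds introduced in [5, 13], and the bit gadget of [3]. In [1, 2], a critical pair has a unique shortest path. Here it has many candidate routes, and only their direction is enforced. This is why the exponent decays like $1/k$ rather than $2^{-k}$. Summing over disjoint cuts follows [8, 9].

## 3 A Framework for Node-Averaged Energy Bounds

Sections 3.1 and 3.2 give the two algorithmic tools, and Section 3.3 gives the lower-bound tools.

### 3.1 Coarsening the Metric

**Theorem 1 (Coarsening).** For every $0<\epsilon\le1$, an $(\epsilon,0)$-estimate can be computed w.h.p. with node-averaged energy $\frac mn(\log n/\epsilon)^{O(\log\log n)}$.

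**Overview of the Proof of Theorem 1.** The algorithm works through the scales $T,T^2,T^3,\dots$, for a suitable $T\le\Gamma$. At scale $T^j$, it represents the metric by an unweighted graph on a net of roughly $n/T^j$ nodes. An edge certifies that its endpoints are within distance $T^j$.

This graph may be dense, so it is never transmitted. Cluster centers construct pieces of it locally and keep only spanners of those pieces. To reach the next scale, larger clusters gather the spanners, take the $T$-th power of their union, and restrict it to a sparser net.

Thus the amount of data shrinks at the rate at which its travel distance grows. The additive error of a spanner is negligible compared with $T$, so each scale loses only a factor $1+O(\epsilon/\log n)$. The full proof is in Appendix A.

### 3.2 Sparsifying Dense Graphs

The next lemma implements a spanner of Thorup and Zwick [20] using only forests. The stretch argument is theirs, and we include it to fix the constants.

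**Lemma 2.** For integers $1\le k\le\log_2n$ and $\tau\ge2$, a $(1+4/\tau,\,2(\tau+1)^{k-1})$-spanner $G'$ with $\tilde O(n^{1+1/(k+1)})$ edges can be computed w.h.p. with worst-case energy $\tilde O(n^{1/(k+1)})$.

*Proof.* Let $\delta=n^{1/(k+1)}$ and $K=\lceil6\delta\ln n\rceil$. Set $V_0=V$, and for $i<k$ keep each node of $V_i$ in $V_{i+1}$ with probability $1/\delta$. For each $0\le i\le k$, repeat the following $\lceil5eK\ln n\rceil$ times: sample each node of $V_i$ with probability $1/K$, grow a forest from the sample with zero offsets, and add its edges to $G'$. The size and energy bounds follow.

For a node $v$, order $V_i$ by distance from $v$, breaking ties by ID. Each of the first $K$ nodes is the source of $v$ with probability at least $1/(eK)$ in each repetition. So w.h.p. $G'$ contains shortest paths from $v$ to all of them. Also w.h.p., $|V_k|\le K$, and whenever $i<k$ and $|V_i|>K$, the first $K$ nodes meet $V_{i+1}$. Hence, for all $v\in V$ and $w\in V_i$, either $G'$ preserves $\mathrm{dist}(v,w)$, or $i<k$ and $\mathrm{dist}(v,V_{i+1})\le\mathrm{dist}(v,w)$.

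The *excess* of a shortest $x$–$y$ path $Q$ is $\mathrm{dist}_{G'}(x,y)-|Q|$. Applying the last statement to both ends of $Q$ and a node $w\in V_i$ nearest to $Q$ gives:

$(*)$ If $\mathrm{dist}(Q,V_i)\le f$, then either $Q$ has excess at most $2f$, or $i<k$ and $\mathrm{dist}(Q,V_{i+1})\le|Q|+f$.

Let $f_i=1+\tau+\dots+\tau^i\le2\tau^i$. We claim that for $i<k$, a shortest path of length at most $\tau^i$ has excess at most $4\tau^{i-1}$ or lies within $f_i$ of $V_{i+1}$. For $i=0$, use $(*)$ with $f=0$. For $i>0$, cut the path into at most $\tau$ pieces of length at most $\tau^{i-1}$. If every piece has excess at most $4\tau^{i-2}$, add these bounds. Otherwise, use $(*)$ with $f=f_{i-1}$.

Finally, cut any shortest path $Q$ into $\lceil|Q|/\tau^{k-1}\rceil$ pieces of length at most $\tau^{k-1}$. By the claim, either $Q$ has excess at most $4|Q|/\tau+4\tau^{k-2}$, or $\mathrm{dist}(Q,V_k)\le f_{k-1}$. In the second case, $(*)$ bounds the excess by $2f_{k-1}$. Both additive terms are at most $2(\tau+1)^{k-1}$. ∎

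### 3.3 Lower Bounds from Relays

Let $\{G_{x,y}\}$ be a family of $n$-node graphs on a common vertex set. A nonempty set $W$ is a *separator* if its nodes have degree at most 3 and the other nodes split into sets $V_A,V_B$ such that:

- no edge joins $V_A$ to $V_B$;
- $x$ affects only edges inside $V_A$, and $y$ affects only edges inside $V_B$.

For such cuts, the approach of [9] has a short form that uses communication complexity directly.

**Lemma 3.** Suppose the family has $\ell$ disjoint separators, and an algorithm's output determines $f(x,y)$ with probability at least $2/3$. Then on some $G_{x,y}$, the expected total energy of the separator nodes is $\Omega(\ell R(f)/\log n)$.

*Proof.* Let $\mathcal E$ be the maximum of this expectation over all inputs. Alice and Bob use public coins to choose one separator $W$ uniformly and to fix all nodes' randomness. Alice simulates $V_A$, Bob simulates $V_B$, and both simulate $W$.

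Both players know the next round in which a node of $W$ is awake. Until that round, they advance their own sides without communicating. In that round, they announce the message or silence on every edge from their side to an awake node of $W$. This costs $O(\log n)$ bits per wake-up in $W$ and lets both update the states in $W$.

They abort if $W$ has more than $12\mathcal E/\ell$ wake-ups, and otherwise read the output at a node of $W$. By Markov's inequality, the error is at most $5/12$. A constant number of repetitions reduces it to $1/3$. ∎

Fix an index set $U$ of size $q\ge2$. The *base graph* has terminals $s_u,t_u$ for $u\in U$, and disjoint paths $a_f\,c_f\,b_f$ for $f\in[q]$. Given $X_u,Y_u\subseteq[q]$, it has the edge $s_ua_f$ if $f\in X_u$, and the edge $b_ft_u$ if $f\in Y_u$.

A *connector* is a path of length at least 2 whose inner vertices have degree 2.

**Definition 4 (Relay).** An *$(M,H,g)$-relay* is a family of graphs indexed by sets $X_u,Y_u\subseteq[M]$ for $u\in U$. It consists of disjoint base graphs and additional vertices, joined by fixed connectors that meet base graphs only at their terminals. In each base graph, $X$ determines the $s$–$a$ edges and $Y$ determines the $b$–$t$ edges. The relay has $2q$ terminals $s_u,t_u$ such that:

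1. If $X_u\cap Y_u\ne\emptyset$, then $\mathrm{dist}(s_u,t_u)\le H$.
2. If $X_u\cap Y_u=\emptyset$, then $\mathrm{dist}(s_u,t_u)\ge H+g$.
3. For all $u,w$, we have $\mathrm{dist}(s_u,t_w)\ge H$.
4. Distinct terminals are at distance at least $g$.

The base graph is a $(q,4,2)$-relay with $5q$ vertices.

**Theorem 5 (Relay → Energy Complexity).** Suppose there is an $(M,H,g)$-relay with $\nu$ vertices, where $M\ge2$, $H\ge4$ is even, and $3\epsilon H+\beta<g\le H$. Let $n_0=CH(\nu+qH\log q)$ for a sufficiently large absolute constant $C$. For every $n\ge n_0$, computing an $(\epsilon,\beta)$-estimate requires node-averaged energy
$$\Omega\left(\frac{qM}{n\log n}\right),$$
even on $n$-node graphs with $n+O(q\nu+n_0)$ edges.

*Proof.* Give the elements $u\in U$ distinct binary labels $\bar u$ of length $\lceil\log_2q\rceil+1$, all starting with 0. Extend the relay in three steps.

1. Add a vertex $h_{j,c}$ for every label position $j$ and bit $c$. For all $u$ and $j$, join $s_u$ to $h_{j,\bar u_j}$ and $t_u$ to $h_{j,1-\bar u_j}$ by paths of length $H/2$.
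2. Add a hub, joined to every existing vertex by a separate path of length $H$.
3. Attach a pendant path of length $H$, called a *tail*, to each of the $2q$ terminals.

This uses at most $n_0$ vertices. Attach leaves to the hub until there are $n$. The base graphs contribute $O(q\nu)$ edges, and the paths contribute $O(n_0)$.

After step 1, two terminals are joined to a common $h$-vertex exactly when they are not a pair $\{s_u,t_u\}$. Every vertex outside the tails is within $H$ of the hub. So if $X_u\cap Y_u\neq\emptyset$ for all $u$, then all terminals are within $H$ of each other, and $D\le3H$.

Now suppose $X_u\cap Y_u=\emptyset$, and consider a simple $s_u$–$t_u$ path.

- If it stays in the relay, its length is at least $H+g$.
- If it visits the hub, its length is at least $2H\ge H+g$.
- Otherwise, it contains a subpath of length $H$ between two terminals through an $h$-vertex. These terminals are not $\{s_u,t_u\}$, so another part of the path also joins two distinct terminals. That part has length at least $g$.

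Thus the ends of the two tails show that $D\ge3H+g$. Since $(1+\epsilon)3H+\beta<3H+g$, the estimate decides $\mathrm{TRIBES}_{q,M}$.

Let $V_B$ consist of the $b$- and $t$-vertices of all base graphs. Its outside neighbors are $c$-vertices or inner vertices of fixed paths. They have degree at most 3 and form a separator. Apply Lemma 3 and Fact 2.1. ∎

The next lemma multiplies the gap of a relay while enlarging its universe.

**Lemma 6 (Gap Amplification).** Let $U$ be a set of nonnegative integer vectors of equal positive Euclidean norm, let $L\ge2$, and let $P$ be a finite set of integer vectors. Suppose that for each $u\in U$ there are distinct points $p_{u,1},\dots,p_{u,\sigma}$ that have the same inner product with $u$ and satisfy $p_{u,j}+iu\in P$ for $0\le i<L$. Suppose there is an $(M,H,g)$-relay with $\nu$ vertices and $g\geq2$ even. Choose either

(i) $\lambda=gL/2$, or

(ii) $\lambda=3g$, provided that $\langle u,w\rangle\le\|u\|^2/2$ for all distinct $u,w\in U$.

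Then there is a $(\sigma M,H',gL)$-relay with $H'=LH+(L-1)\lambda+gL$ and at most $L|P|\nu+q\sigma L(\lambda+g)+2q$ vertices.

*Proof.* Take a copy of the given relay for each $(i,p)\in[L]\times P$, and call $i$ its *layer*. Add new terminals $s'_u,t'_u$.

For each $u\in U$ and $j\in[\sigma]$, build a *lane* of direction $u$ through the copies $(i,\,p_{u,j}+(i-1)u)$, for $i\in[L]$. An *inner* connector of length $\lambda$ joins $t_u$ of each copy on the lane to $s_u$ of the next. Two *outer* connectors of length $gL/2$ join $s'_u$ to $s_u$ of the first copy, and $t_u$ of the last copy to $t'_u$.

Identify the new universe with $[\sigma]\times[M]$. In every copy on lane $(u,j)$, index $u$ receives the sets $\{f:(j,f)\in X_u\}$ and $\{f:(j,f)\in Y_u\}$. This is consistent because lanes of the same direction share no copy. All unused indices receive empty sets.

If $X_u$ and $Y_u$ share an element $(j,f)$, lane $(u,j)$ gives a path of length at most $H'$. This is property 1. A path from any $s'_u$ to any $t'_w$ crosses every layer at cost at least $H$, and uses at least $L-1$ inner and two outer connectors. This is property 3. Any path between distinct new terminals uses two outer connectors, which gives property 4.

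For property 2, let $X_u\cap Y_u=\emptyset$ and take a simple $s'_u$–$t'_u$ path. If it visits a third new terminal, it uses at least four outer connectors and has length at least $H'+gL$.

Otherwise, say it traverses $b$ inner connectors backward, and hence $L-1+b$ forward. Let $z$ of the forward ones have direction other than $u$. A connector of direction $w$ changes the position by $+w$ forward and by $-w$ backward. The path starts at some position $p_{u,j}$ and ends at some position $p_{u,j'}+(L-1)u$. Taking inner products with $u$ gives
$$\sum_{\text{forward}}\langle w,u\rangle-\sum_{\text{backward}}\langle w,u\rangle=(L-1)\|u\|^2.$$
All these inner products are nonnegative, so
$$\sum_{\text{forward}}\big(\|u\|^2-\langle w,u\rangle\big)\le b\|u\|^2.\tag{1}$$
Since the norms are equal, a term on the left is zero for $w=u$ and positive otherwise.

Call the boundary between two consecutive layers *dirty* unless the path crosses it exactly once, in direction $u$. At most $b+z$ boundaries are dirty, so at least $L-2b-2z$ layers touch no dirty boundary. In such a layer, the path runs from $s_u$ to $t_u$ inside one copy whose sets at index $u$ are disjoint. It pays at least $H+g$ there. Its total length is therefore at least
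$$H'+2\lambda b+g\max\{0,\,L-2b-2z\}.\tag{2}$$

In case (i), either $b\ge1$ and $2\lambda b\ge gL$, or $b=0$ and (1) forces $z=0$. In case (ii), inequality (1) gives $z\le2b$, so $g(2b+2z)\le6gb=2\lambda b$. In both cases, (2) is at least $H'+gL$. ∎

## 4 Applications

We first combine the two algorithmic tools.

**Corollary 7.** For $0<\epsilon\le1$ and $1\le k\le\log_2n$, an $(\epsilon,\,2(10/\epsilon)^{k-1})$-estimate can be computed w.h.p. with node-averaged energy $\Gamma\cdot\min\{m/n,\,n^{1/(k+1)}\}$.

*Proof.* Count the edges using the BFS tree. If $m/n$ is the smaller term, use Theorem 1. Otherwise, apply Lemma 2 with $\tau=\lceil8/\epsilon\rceil$ and add the BFS tree to $G'$. The diameter $D'$ of $G'$ satisfies $D\le D'\le2D$ and $D'\le(1+\epsilon/2)D+2(10/\epsilon)^{k-1}$. Run Theorem 1 on $G'$ with accuracy $\epsilon/4$. This adds at most $\epsilon D/2$. ∎

**Corollary 8 (Energy Hierarchy).** Fix an integer $k\ge0$ and $0<\epsilon\le1/(12(k+1))$. Put $\beta_0=0$, and $\beta_k=2(10/\epsilon)^{k-1}$ for $k\ge1$. Suppose that
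$$\beta_k\le\beta<(12(k+1)\epsilon)^{-k}.$$
For $2n\le m\le n^2$, the node-averaged energy complexity of an $(\epsilon,\beta)$-estimate on $n$-node graphs with at most $m$ edges is
$$\min\{m/n,\;n^{1/(k+1)}\}\cdot n^{\pm o(1)}.$$
For $k=0$, the lower bound is $\Omega(m/(n\log^3n))$.

For each $k$, the interval for $\beta$ is nonempty once $\epsilon$ is small enough.

*Proof.* The upper bounds are Theorem 1 and Corollary 7.

For $k=0$, apply Theorem 5 to the base graph, with $q$ a small constant times $\min\{\sqrt m,\,n/\log n\}$. The hypothesis holds because $12\epsilon+\beta<2$, and $q^2=\Omega(m/\log^2n)$.

For $k\ge1$, let $L=\lfloor1/(6(k+1)\epsilon)\rfloor$. Then $L\ge2$ and $\beta<L^k$. Fix a dimension $d\ge3$, let $r$ be large, and put $q=\sigma=\lceil r^{d-2}/d\rceil$.

Squared norms and inner products in $[r]^d$ take at most $dr^2$ values. So there is a set $U\subseteq[r]^d$ of $q$ vectors of equal norm. Likewise, each $u\in U$ has $\sigma$ points of $[r]^d$ with equal inner product with $u$. Take $P=[Lr]^d$.

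Apply Lemma 6(i) $k$ times, starting from the base graph. By induction, the resulting relay has
$$M=q^{k+1},\qquad g=2L^k,\qquad H=L^k\big(4+k(L+1)\big),\qquad\nu=O(qr^{dk}),$$
where the constants depend on $k,L,d$. The number $H$ is even, and $g\le H\le2(k+1)L^{k+1}$. Hence $3\epsilon H\le L^k$, and Theorem 5 applies. It needs $O(r^{d(k+1)})$ nodes and $n+O(r^{d(k+2)})$ edges.

Let $\mu=\min\{m,\,n^{(k+2)/(k+1)}\}$ and $r=\lfloor c\mu^{1/(d(k+2))}\rfloor$. For a small constant $c$, the graphs fit within $n$ nodes and $m$ edges. Since $qM=\Omega(\mu^{1-2/d})$ and $\mu\le n^2$, the node-averaged energy is
$$\Omega\left(\frac\mu n\cdot\frac{n^{-4/d}}{\log n}\right).$$
The claim follows because $d$ was arbitrary. ∎

Corollary 8 needs $\epsilon$ to shrink as $k$ grows. The next result keeps $\epsilon$ fixed.

**Corollary 9.** Fix $0<\epsilon\le1/36$. For $2\le\beta\le n$, an $(\epsilon,\beta)$-estimate can be computed with node-averaged energy $\Gamma\cdot n^{O(1/\log\beta)}$. There is a constant $c>0$ such that, for $2\le\beta\le2^{c\sqrt{\log n}}$, the node-averaged energy complexity on general graphs is $n^{\Theta(1/\log\beta)}$.

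*Proof.* For the upper bound, use Corollary 7 with the largest $k$ satisfying $2(10/\epsilon)^{k-1}\le\beta$. Then $k=\Theta(\log\beta)$. In the smaller range of $\beta$, the factor $\Gamma$ is absorbed.

For the lower bound, let $L=\lfloor\beta\rfloor+1$. A Hamming ball of radius $a/2$ in $[4]^a$ has at most $2^a3^{a/2}$ words. So a greedy choice gives $q=\lceil(4/3)^{a/2}\rceil$ words at pairwise distance at least $a/2$. Replace each symbol by the corresponding unit vector of $\{0,1\}^4$. The resulting set $U\subseteq\{0,1\}^{4a}$ satisfies condition (ii) of Lemma 6.

On $[64L]^{4a}$, the inner product with a fixed $u$ takes at most $64La$ values. We may therefore take $\sigma=\lceil(64L)^{4a}/(64La)\rceil$ and $P=[65L]^{4a}$, so that $|P|/\sigma\le64La\,e^{a/16}$.

One application of Lemma 6(ii) to the base graph gives a $(\sigma q,\,12L-6,\,2L)$-relay with $O(Lq|P|)$ vertices. Since $3\epsilon H<L$ and $\beta<L$, Theorem 5 applies, with $n_0\le C'L^2q|P|$ for an absolute constant $C'$.

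Choose the largest $a$ for which this last bound is at most $n$. Then $a=\Theta(\log n/\log L)$ and $n=O(L^6q|P|)$. The node-averaged energy is
$$\Omega\left(\frac{q^2\sigma}{n\log n}\right)=\Omega\left(\frac{e^{a/13}}{L^7a\log n}\right),$$
using $\frac12\ln\frac43-\frac1{16}>\frac1{13}$. For small enough $c$, this is $n^{\Omega(1/\log\beta)}$. ∎

Finally, Theorem 1 needs both approximation and averaging. Part (b) below is a variant of the construction in [3].

**Corollary 10.** (a) The exact diameter requires node-averaged energy $\Omega(n/\log n)$ on graphs with $n$ edges.

(b) For $\epsilon\le1/8$ and $\beta\ge0$, an $(\epsilon,\beta)$-estimate requires worst-case energy $\Omega(n/((\beta+1)\log^3n))$ on graphs with at most $2n$ edges.

*Proof.* Both parts reduce from disjointness of $x,y\in\{0,1\}^N$.

(a) Let $N=\lfloor n/6\rfloor$, and take a cycle with positions $0,\dots,4N-1$. For $i\in[N]$, Alice attaches a leaf at position $i$ if $x_i=1$, and at position $0$ otherwise. Bob attaches a leaf at position $2N+i$ if $y_i=1$, and at position $3N+1$ otherwise. Spare nodes are leaves at position $0$.

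The diameter is $2N+2$ exactly when two antipodal positions carry leaves, that is, when $x$ and $y$ intersect. The sets $\{N+1+j,\,3N+1+j\}$ for $j\in[N-2]$ are disjoint separators. Apply Lemma 3.

(b) Let $p=\lfloor\beta\rfloor+4$. Take terminals $s_i,t_i$ for $i\in[N]$, where $N\ge2$, with labels $\bar\imath$ as in Theorem 5. Join $s_i$ to $h_{j,\bar\imath_j}$ and $t_i$ to $h'_{j,1-\bar\imath_j}$ by paths of length $p$. Join each $h_{j,c}$ to $h'_{j,c}$ by a path of length 2. The $O(\log n)$ midpoints of these last paths form a separator.

Give each terminal $3p+2$ further vertices. They form a tail if the terminal's bit ($x_i$ or $y_i$) is 1, and are leaves at the terminal otherwise. Spare nodes are leaves at $s_1$.

We have $4p\le\mathrm{dist}(s_i,t_i)\le4p+2$, since a path between them must visit a third terminal. All other terminal pairs are within $2p+2$, and every vertex outside the tails is within $p+2$ of a terminal. Hence $D\le8p+6$ for disjoint inputs, and $D\ge10p+4$ otherwise. Since $\frac98(8p+6)+\beta<10p+4$, the estimate distinguishes the cases. Apply Lemma 3 with $N=\Theta(n/(p\log n))$. If this $N$ is less than 2, the claim is trivial. ∎

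## 5 Conclusion

For the exact diameter, round complexity, worst-case energy and node-averaged energy agree up to logarithmic factors. Under approximation, the last of these separates from the other two. It is bounded by the density of the graph, up to a quasi-polylogarithmic factor, and on dense graphs it falls through the exponents $1,\frac12,\frac13,\dots$ as the additive error grows.

Three gaps remain. We do not know whether $\Gamma$ can be replaced by $\mathrm{poly}(\log n/\epsilon)$. Corollary 8 locates each transition only up to a factor depending on $k$. Finally, the lower bound of Corollary 9 stops at $\beta=2^{c\sqrt{\log n}}$.

## References

1. A. Abboud, G. Bodwin. The 4/3 additive spanner exponent is tight. *J. ACM*, 2017.
2. A. Abboud, G. Bodwin, S. Pettie. A hierarchy of lower bounds for sublinear additive spanners. SODA 2017.
3. A. Abboud, K. Censor-Hillel, S. Khoury. Near-linear lower bounds for distributed distance computations, even in sparse networks. DISC 2016.
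4. J. Augustine, W. K. Moses Jr., G. Pandurangan. Awake complexity of distributed minimum spanning tree. SIROCCO 2024.
5. F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
6. S. Chatterjee, R. Gmyr, G. Pandurangan. Sleeping is efficient: MIS in O(1)-rounds node-averaged awake complexity. PODC 2020.
7. E. Cohen. Polylog-time and near-linear work approximation scheme for undirected shortest paths. *J. ACM*, 2000.
8. F. Dufoulon, S. Pai, G. Pandurangan, S. Pemmaraju, P. Robinson. The message complexity of distributed graph optimization. ITCS 2024.
9. F. Dufoulon, G. Pandurangan, P. Robinson. Tight energy lower bounds for distributed graph algorithms. DISC 2026. arXiv:2608.18992.
10. M. Elkin, O. Neiman. Efficient algorithms for constructing very sparse spanners and emulators. SODA 2017.
11. M. Elkin, D. Peleg. (1+ε,β)-spanner constructions for general graphs. *SIAM J. Comput.*, 2004.
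12. M. Fernández, D. Woodruff, T. Yasuda. Graph spanners in the message-passing model. arXiv:1911.05991.
13. E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky. Monotonicity testing over general poset domains. STOC 2002.
14. S. Frischknecht, S. Holzer, R. Wattenhofer. Networks cannot compute their diameter in sublinear time. SODA 2012.
15. M. Ghaffari, A. Trygub. A near-optimal low-energy deterministic distributed SSSP with ramifications on congestion and APSP. PODC 2024. arXiv:2409.15470.
16. S. Holzer, R. Wattenhofer. Optimal distributed all pairs shortest paths and applications. PODC 2012.
17. T. S. Jayram, S. Kopparty, P. Raghavendra. On the communication complexity of read-once AC⁰ formulae. CCC 2009.
18. T. S. Jayram, R. Kumar, D. Sivakumar. Two applications of information complexity. STOC 2003.
19. G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
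20. M. Thorup, U. Zwick. Spanners and emulators with sublinear distance errors. SODA 2006.
21. D. Woodruff, Q. Zhang. When distributed computation is communication expensive. arXiv:1304.4636.

## Appendix A: Proof of Theorem 1 (Coarsening)

**Parameters.** Let $\eta=\epsilon/(16\log_2n)$, take $B\ge4$ from Fact 2.4, and set $T=\lceil B/\eta\rceil$. Then $T=(\log n/\epsilon)^{O(\log\log n)}$ and $T\ge70\ln n$.

If $D_0<T^2$, the leader gathers all edges at total cost $O(mT^2)$ and broadcasts $D$. Otherwise, define $J\ge1$ by
$$T^{J+1}\le D_0<T^{J+2}.$$
Let $t=\lfloor(1-2\eta)T\rfloor$. Then $t\ge(1-3\eta)T$ and
$$(1+\eta)t+B\le T.\tag{3}$$
Define integers by
$$r_1=T,\qquad\rho_j=\lfloor\eta r_j/2\rfloor,\qquad a_j=r_j-2\rho_j,\qquad r_{j+1}=t\,a_j.$$
Since $a_j\ge(1-\eta)r_j$, induction gives $a_j\ge(1-4\eta)^jT^j$. As $J\le\log_2n$, for all $j\le J$ we have
$$(1-\epsilon/4)T^j\le a_j\le r_j\le T^j.\tag{4}$$

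**Nets.** Each node draws one uniform number in $[0,1]$. It belongs to $N_j$ if this number is at most $4\ln n/(\rho_j+1)$. Thus $N_1\supseteq\dots\supseteq N_J$ and
$$\mathbf E|N_j|=O\left(\frac{n\log n}{\eta T^j}\right).\tag{5}$$
Every ball of radius $\rho_j$ has at least $\rho_j+1$ nodes. So w.h.p., every node is within $\rho_j$ of $N_j$, for every $j$.

Given $y,z\in N_j$, cut a shortest $y$–$z$ path into $\lceil\mathrm{dist}(y,z)/a_j\rceil$ pieces of length at most $a_j$. Move each cut point to a nearest node of $N_j$. We call the result a *$j$-chain*. Consecutive nodes of a $j$-chain are within distance $a_j+2\rho_j=r_j$.

**Clusters.** Level $J$ has one cluster, namely $V$ with the BFS tree. For $1\le j<J$, the level-$j$ clusters are the trees of $\lceil4\log_2n\rceil$ independent random forests, built as follows.

Put $p=3T^{j+1}$ and $\gamma=1/(4p+2)$. Each node $v$ draws an integer $\delta_v\ge0$ with $\Pr[\delta_v\ge i]=(1-\gamma)^i$. Grow a forest from all nodes, with offsets $T^{j+2}-\min\{\delta_v,T^{j+2}\}$. The root of a tree is its *center*. At every level $j\le J$, all clusters have depth at most $T^{j+2}$.

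**Claim 11.** W.h.p., for every $j<J$ and every node $x$, some level-$j$ cluster contains $\mathrm{Ball}(x,3T^{j+1})$.

*Proof.* Since $\gamma T^{j+2}\ge T/14\ge5\ln n$, w.h.p. no shift is truncated. It suffices to analyze the untruncated shifts.

Fix $x$ and $v$, and condition on all shifts other than $\delta_v$. Then $x$ joins $v$ exactly when $\delta_v$ is at least some nonnegative threshold. Given this event, $\delta_v$ exceeds the threshold by at least $2p+1$ with probability $(1-\gamma)^{2p+1}\ge1/2$. In that case, all of $\mathrm{Ball}(x,p)$ joins $v$, by the triangle inequality.

Summing over $v$ shows that each forest succeeds for $x$ with probability at least $1/2$. The repetitions and a union bound finish the proof. ∎

**The algorithm.** At level 0, each node stores its incident edges. For $j=1,\dots,J$, the center of every level-$j$ cluster $C$ does the following.

1. It gathers the IDs of $N_j\cap C$ and all edges that nodes of $C$ stored at level $j-1$.
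2. It forms the graph $F_C$ on $N_j\cap C$ in which two nodes are adjacent if a path of at most $T$ gathered edges joins them.
3. It stores, at level $j$, a $(1+\eta,B)$-spanner $S_C$ of $F_C$ with at most $B|N_j\cap C|$ edges.

A stored edge is just a pair of IDs and need not be an edge of $G$. At the end, the leader broadcasts
$$\tilde D=T^J\big(\mathrm{diam}(F)+1\big),$$
where $F$ is the graph it formed at level $J$.

**Correctness.** Assume that the net property and Claim 11 hold.

**Claim 12.** Let $C$ be a level-$j$ cluster.

(a) Every edge $yz$ of $F_C$ satisfies $\mathrm{dist}(y,z)\le T^j$.

(b) If $y,z\in N_j$ are distinct, $\mathrm{dist}(y,z)\le r_j$, and $\mathrm{Ball}(y,T^{j+1})\subseteq C$, then $yz$ is an edge of $F_C$.

*Proof.* Part (a) follows by induction from step 2 and the triangle inequality.

For (b) with $j=1$, a shortest $y$–$z$ path has at most $T$ edges and lies in $C$. So all its edges are gathered.

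Assume (b) for level $j$, and let $C,y,z$ satisfy its hypotheses for level $j+1$. By Claim 11, some level-$j$ cluster $C'$ contains $\mathrm{Ball}(y,3T^{j+1})$. Its center is within $T^{j+2}$ of $y$ and therefore lies in $C$. Hence the center of $C$ gathers $S_{C'}$.

Since $y,z\in N_j$ and $\mathrm{dist}(y,z)\le r_{j+1}=t\,a_j$, there is a $j$-chain from $y$ to $z$ with at most $t$ steps. Each chain node is within $r_{j+1}+\rho_j\le2T^{j+1}$ of $y$, so its ball of radius $T^{j+1}$ lies in $C'$. By induction, consecutive chain nodes are equal or adjacent in $F_{C'}$.

By (3), the distance from $y$ to $z$ in $S_{C'}$ is at most $T$. Both nodes lie in $N_{j+1}\cap C$, so they are adjacent in $F_C$. ∎

At level $J$, the ball condition always holds. So $J$-chains show that $\mathrm{diam}(F)\le\lceil D/a_J\rceil$. By (4), together with $T^{J+1}\le D$ and $T\ge16/\epsilon$,
$$\tilde D\le\frac{T^J}{a_J}D+2T^J\le\frac D{1-\epsilon/4}+\frac{2D}T\le(1+\epsilon)D.$$
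Conversely, Claim 12(a) and the net property give
$$D\le T^J\,\mathrm{diam}(F)+2\rho_J\le\tilde D.$$

**Energy.** The $O(\log^2n)$ forests cost polylogarithmic energy per node. At each level, a node belongs to $O(\log n)$ clusters. By Fact 2.3, gathering at level 1 costs $O(mT^3\log n)$ in total.

For $1\le j<J$, the number of edges stored at level $j$ is $O(B|N_j|\log n)$. Each of these edges, and each ID of $N_{j+1}$, travels at most $T^{j+3}$ hops in each of $O(\log n)$ clusters. These bounds hold for every outcome of the random choices. By (5), the expected total cost of these transfers is
$$O\left(B\log^2n\cdot T^{j+3}\cdot\frac{n\log n}{\eta T^j}\right)=n\,T^{O(1)}.$$

Summing over at most $\log_2n$ levels gives expected total energy $m\,T^{O(1)}$. Each level moves polynomially many items, so it fits in a polynomial number of rounds fixed in advance. Dividing the total energy by $n$ proves Theorem 1. ∎
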